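# One-Way Functions Give Near-Maximal Epiplexity and Every Power Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Epiplexity measures the structure that a computationally bounded observer can use in data. It is the length of the program in the best time-bounded two-part code. Estimates on some natural data grow as a power of the data size, but the known existence theorem gives only $\Omega(\log n)$ for $n$-bit data, assuming one-way functions. We close this gap under the same assumption. For every $\varepsilon>0$ there are efficiently generated data with
$$
S_T(X)\ \ge\ n-n^{\varepsilon}
$$
for all large polynomial time bounds $T$, where the largest possible value is $n+O(\log n)$. For every rational $\alpha\in(0,1)$ there are i.i.d. data whose epiplexity is asymptotic to an explicit multiple of $n^\alpha$, throughout any fixed polynomial range of sample sizes. Both results follow from one theorem that realizes a prescribed trade-off between model size and loss.

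The assumption is also necessary. When observers may hold fixed side information and near-ties between codes are discounted, efficient sources with superlogarithmic epiplexity exist if and only if one-way functions exist. We further show that a logarithmic-length generator can produce near-maximal epiplexity, and that the area under a trained loss curve can misstate epiplexity in either direction.

## 1 Introduction

Finzi et al. [1] introduced epiplexity to separate the structural content of data from its apparent randomness. Among probabilistic models that run in time $T$, choose the program $P$ that minimizes
$$
|P|+\mathbb E\log\frac1{P(X)} .
$$
The length of this program is the epiplexity $S_T(X)$, and its expected loss is the time-bounded entropy $H_T(X)$. Fair coins and pseudorandom strings both have low epiplexity. Data that repay a large model should have high epiplexity.

Whether the definition admits such data was largely open. Assuming one-way functions, [1] proves that some $n$-bit random variables have epiplexity $\Omega(\log n)$. Its authors point out that this is far from the power laws they observe. The obstacle is the number of competing programs. A direct union bound over programs of length $s$ needs distinguishing advantage below $2^{-s}$, and polynomial hardness guarantees this only for $s=O(\log n)$.

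We avoid the obstacle by using the order of events in the definition: the program is fixed before the data are drawn. Each example hashes part of a long key with fresh public randomness, then expands the hash pseudorandomly. A program that is too short to store that part of the key is statistically ignorant of the hash. The exponential union bound is thus paid for by the entropy of the key, and the cryptography only has to resist one polynomial-size circuit at a time. Varying how much of the key each example uses gives
$$
\text{best loss of an }s\text{-bit model}\ \approx\ H(X)+nF(s)
$$
for a nonincreasing function $F$ of our choice.

**Contributions.** First, we prove this formula with explicit error terms from any one-way function (Theorem 1). Second, we deduce near-maximal epiplexity and exact power laws (Corollaries 1 and 2). Third, we prove a converse, which also shows that superlogarithmic epiplexity for one efficient source implies near-maximal epiplexity for another (Theorem 2). Fourth, we show that additional computing time can reduce epiplexity from nearly $n$ to $O(\log n)$ (Theorem 3). Section 5 examines the loss-curve estimate of epiplexity.

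## 2 Related work

**Epiplexity.** The definition, the logarithmic lower bound, and the heuristic of estimating epiplexity by the area under a loss curve are due to Finzi et al. [1]. We know of no larger published lower bound. They also argue from experiments that a bounded observer may need a model larger than the program that generated the data. Theorem 3 proves an exponential separation of this kind.

**Sophistication and algorithmic statistics.** The model part of a two-part code for a single string is its sophistication [2]. Vereshchagin and Vitányi [3] characterize the possible trade-offs between model size and fit without time bounds. Milovanov and Vereshchagin [4] study polynomial-time explanations of single strings. Exact minimizers are sensitive to coding conventions [5], so we adopt the significance margin customary in this literature.

**Long keys and leakage.** Hashing a long, partly known secret with a fresh public seed is the extractor approach to bounded-storage cryptography [6, 7]. Passing the result to an ordinary cryptographic primitive appears in [8, 9]. Hazay et al. [10] obtain leakage resilience from minimal assumptions. We take this hash-then-expand device from that literature and treat the model's program as the leakage. We add nested key prefixes and the analysis of the resulting trade-off between size and loss.

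**One-way functions and prediction.** Without one-way functions, samplable processes can be extrapolated efficiently [11, 12, 13]. Our converse is an application of this principle. Liu and Pass [14] characterize one-way functions by the hardness of computing time-bounded Kolmogorov complexity. Our characterization concerns the size of the best model.

**Scaling laws.** Hutter [15] and Michaud et al. [16] derive power laws from heavy-tailed collections of facts or skills, for particular models of learning. We use a similar heavy tail, and prove the law against all polynomial-time models, including those that learn from the data while scoring it.

## 3 Setup: time-bounded two-part codes

Logarithms are binary, $H$ is Shannon entropy, and $U_n$ is uniform on $\{0,1\}^n$. Fix a universal machine with a prefix-free set of programs. We assume that it simulates any other such machine with constant overhead in length and polynomial overhead in time.

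**Definition 1 (Model [1]).** A *$T$-time model* is a program $P$ that defines a probability distribution on $\{0,1\}^n$, also written $P$. Within $T(n)$ steps it can output $P(x)$ exactly on input $x$, and it can draw an exact sample using fair coins. Its *loss* on a random variable $X$ is $\mathbb E\log(1/P(X))$, which is at least $H(X)$. Its *cost* is its length plus its loss.

**Definition 2 (Epiplexity with a margin).** Let $\mathrm{MDL}_T(X)$ be the least cost of a $T$-time model. For $\Delta\ge0$, let
$$
S_T^\Delta(X)=\min\{|P|:\ P\text{ is a }T\text{-time model of cost at most }\mathrm{MDL}_T(X)+\Delta\}.
$$
The epiplexity of [1] is $S_T=S_T^0$, and $H_T=\mathrm{MDL}_T-S_T$.

Since $S_T\ge S_T^\Delta$, a lower bound with a margin is stronger than one without. The uniform model has length $O(\log n)$ and loss $n$. Either it is within $\Delta$ of optimal, or $\mathrm{MDL}_T<n-\Delta+O(\log n)$. Hence
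$$
S_T^\Delta(X)\le\max\{n-\Delta,0\}+O(\log n). \tag{1}
$$

**Definition 3 (Efficient source).** An *efficient source* is a polynomial-time map from $(1^n,K,\rho)$ to $\{0,1\}^n$, where the key $K$ and the coins $\rho$ have polynomial length. We write $X_K$ for its output when $K$ is fixed and $\rho$ is uniform. Probabilities over keys refer to a uniform key.

A *side string* is a string of polynomial length that every model receives free of charge. It may depend on the size parameters but not on the key. The empty side string gives ordinary epiplexity.

"Every large polynomial $T$" means $T(n)=n^d$ for every integer $d$ above a threshold that depends on the source. Unless stated otherwise, one-way functions are secure against polynomial-size circuits, as in [1]. They yield pseudorandom generators of any polynomial stretch, against which polynomial-size circuits have negligible advantage [17].

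## 4 Theorems

### 4.1 The construction: examples of graded depth

**Definition 4 (Graded source).** Fix a rational $\gamma\in(0,1)$. For example length $\ell$, put
$$
\lambda=\lceil\ell^\gamma\rceil,\qquad b=9\lambda,\qquad m=\ell-b .
$$
Fix a polynomially bounded key length $\kappa$ and a *depth function* $k:\{1,\dots,2^\lambda\}\to\{0,\dots,\kappa\}$, both computable in time $\mathrm{poly}(\ell)$. Let $G:\{0,1\}^\lambda\to\{0,1\}^m$ be a pseudorandom generator. Let $h_u$ be the hash family of Appendix A.1, which has $8\lambda$-bit index $u$ and $\lambda$-bit output.

For a key $K\in\{0,1\}^\kappa$, an example is
$$
\Big(v,\ u,\ G\big(h_u(K_{1:k(v)})\big)\Big),
$$
with $v$ and $u$ independent and uniform. We call $(v,u)$ the *header*, $k(v)$ the *depth*, and the last $m$ bits the *payload*. The data set $X_K^D$ consists of $D$ independent examples with the same key, and has length $n=\ell D$.

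For a fixed key the headers determine the data, so $H(X_K^D)=bD$. Define
$$
F(s)=\Pr_v[k(v)>s],\qquad r=\min_{k_0\in\{0,\dots,\kappa\}}\big\{k_0+2\lambda D\,F(k_0)\big\}+2\lambda^2 . \tag{2}
$$
The term $r$ accounts for what the rest of the data set can reveal about the key. Examples of depth at most $k_0$ reveal at most $k_0$ bits in total, and each deeper example reveals at most $\lambda$ bits.

The hash family has the following property for large $\ell$, proved in Appendix A.1.

**Lemma 1 (Leftover hashing).** Let $V$ be a random string of fixed length at most $\kappa$. Let $W$ take at most $R$ values, and let $u$ be uniform and independent of $(V,W)$. If $R\cdot\max_y\Pr[V=y]\le2^{-3\lambda}$, then $(W,u,h_u(V))$ is within $2^{-\lambda}$ of $(W,u,U_\lambda)$ in total variation.

The next lemma is the main step. Its set of keys may be exponentially sparse and need not be efficiently recognizable.

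**Lemma 2 (Deep payloads look uniform).** Fix a constant $c$ and a polynomial $q$. The following holds for all large $\ell$, all $D\le\ell^c$, all $s\ge0$, and every set $B$ of keys of density at least $2^{-s-\lambda}$.

Draw $K$ uniformly from $B$ and let $X=X_K^D$. Form $\widetilde X$ by overwriting every payload of depth greater than $s+r$ with fresh uniform bits. Then no circuit of size $q(\ell)$ distinguishes $X$ from $\widetilde X$ with advantage above $1/q(\ell)$.

*Proof.* Let $k_0$ attain the minimum in (2), and let $N$ count the examples of depth greater than $k_0$. Since
$$
\mathbb E\,2^N=(1+F(k_0))^D\le2^{2DF(k_0)},
$$
we have $N\le2DF(k_0)+\lambda$ except with probability $2^{-\lambda}$. Fix $v_1,\dots,v_D$ for which this holds. Then
$$
r\ge k_0+N\lambda+\lambda^2 . \tag{3}
$$
Call example $i$ *deep* if $k(v_i)>s+r$. Every deep example is counted in $N$.

Put $\sigma_i=h_{u_i}(K_{1:k(v_i)})$ and $Z=(u_1,\dots,u_D,\sigma_1,\dots,\sigma_D)$. Let $\mathcal R_i$ be the operation that replaces $\sigma_i$ with a fresh uniform string. We claim that $Z$ and $\mathcal R_iZ$ are $2^{-\lambda}$-close for each deep $i$.

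Condition on all $u_j$ with $j\ne i$. These are independent of $(K,u_i)$. All seeds other than $\sigma_i$ are then determined by
$$
W=\Big(K_{1:k_0},\ (\sigma_j)_{j\ne i,\ k(v_j)>k_0}\Big),
$$
which takes at most $2^{k_0+(N-1)\lambda}$ values. By the density of $B$, each value of $V=K_{1:k(v_i)}$ has probability at most $2^{-k(v_i)+s+\lambda}\le2^{-r+\lambda}$. By (3), the product of these two bounds is at most $2^{-\lambda^2}\le2^{-3\lambda}$. Lemma 1 proves the claim.

Applying $\mathcal R_j$ to two distributions cannot increase their distance. By the triangle inequality, replacing all deep seeds therefore changes the law of $Z$ by at most $D2^{-\lambda}$. Now average over the $v_i$. It follows that $X$ is within $(D+1)2^{-\lambda}$ of a data set whose deep payloads are outputs of $G$ on fresh independent seeds.

In that data set, pass through the examples in order and replace each deep payload with uniform bits. To compare two consecutive hybrids, condition on everything except the current payload and hard-wire those bits into the distinguisher. If the example is not deep, nothing changes. Otherwise the circuit must distinguish $G(U_\lambda)$ from $U_m$. Since $\ell\le\lambda^{1/\gamma}$, its advantage is negligible in $\ell$, uniformly in $B$, $s$ and $D$. Summing over at most $\ell^c$ hybrids completes the proof. ∎

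### 4.2 The frontier: loss as a function of model size

**Theorem 1 (Prescribed frontier).** Assume one-way functions exist. Fix a graded source, a constant $c$, any large polynomial $T$, and any side strings. For all large $\ell$, all but an $\ell^c2^{-\lambda}$ fraction of keys satisfy the following for every $1\le D\le\ell^c$.

1. For every integer $s\ge0$, some $T$-time model of length at most $s+O(\log n)$ has loss $bD+mD\,F(s)$ on $X_K^D$.
2. Every $T$-time model $P$ has loss at least $bD+mD\,F(|P|+r)-3$ on $X_K^D$.

*Proof.* For part 1 we may take $s\le\kappa$. The program stores $\ell$, $D$, $s$ and $K_{1:s}$, and treats the examples as independent with uniform headers. It predicts the payload exactly when the depth is at most $s$, and uniformly otherwise. Evaluation and sampling are exact and take polynomial time, and the loss is as stated.

For part 2, fix $D$ and a model $P$, and let $B_P$ be the set of keys for which the inequality fails. If $|P|\ge\kappa$, then $F(|P|+r)=0$, and $B_P$ is empty because every loss is at least $bD$. Suppose then that $|P|<\kappa$, and define
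$$
\phi_P(x)=\min\big\{n,\ \lfloor\log(1/P(x))\rfloor\big\}. \tag{4}
$$
This function has circuits of size $\mathrm{poly}(\ell)$, with a polynomial that does not depend on $P$. Also $2^{-\phi_P(x)}\le2P(x)+2^{-n}$, so $\sum_x2^{-\phi_P(x)}\le3$. Gibbs' inequality gives
$$
\mathbb E\,\phi_P(Y)\ge H(Y)-2\qquad\text{for every }n\text{-bit random variable }Y. \tag{5}
$$

Assume that $B_P$ has density at least $2^{-|P|-\lambda}$, and apply Lemma 2 with $B=B_P$ and $s=|P|$. For large $\ell$, each of the $n$ tests $\mathbf 1[\phi_P\ge j]$ has advantage at most $1/(4n)$. Summing over $j$ gives
$$
\big|\mathbb E\,\phi_P(X)-\mathbb E\,\phi_P(\widetilde X)\big|\le\tfrac14 . \tag{6}
$$
The headers of $\widetilde X$ are uniform, and its overwritten payloads are uniform given the headers. Hence $H(\widetilde X)\ge bD+mD\,F(|P|+r)$. By (5) and (6), the loss of $P$ averaged over $K\in B_P$ is at least
$$
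\mathbb E\,\phi_P(X)\ge bD+mD\,F(|P|+r)-\tfrac94 .
$$
This contradicts the definition of $B_P$.

So each $B_P$ has density below $2^{-|P|-\lambda}$. By Kraft's inequality their union has density at most $2^{-\lambda}$. A union bound over $D$ finishes the proof. ∎

### 4.3 Constant depth: near-maximal epiplexity

**Corollary 1.** Assume one-way functions exist. Fix $\varepsilon\in(0,1)$ and an integer function $0\le k(n)\le n$ computable in time $\mathrm{poly}(n)$. There is an efficient source such that, for every large polynomial $T$ and all side strings, with probability $1-o(1)$ over the key,
$$
\big|S_T^\Delta(X_K)-k\big|\le n^\varepsilon\qquad\text{for all }0\le\Delta\le n-k-n^\varepsilon .
$$
In particular, some efficient source satisfies
$$
S_T(X_K)\ \ge\ S_T^{\Delta}(X_K)\ \ge\ n-n^\varepsilon\qquad\text{with }\Delta=n^\varepsilon/3. \tag{7}
$$

*Proof.* Take $D=1$, $\kappa=n$, a rational $\gamma\le\varepsilon/3$, and constant depth $k$. Choosing $k_0=0$ in (2) gives $r\le2\lambda+2\lambda^2=o(n^\varepsilon)$.

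Part 1 of Theorem 1 gives $S_T^\Delta\le\mathrm{MDL}_T\le k+o(n^\varepsilon)$. A model within $\Delta$ of optimal therefore costs less than $n-3$. By part 2, every model of length less than $k-r$ has loss at least $n-3$. Hence $S_T^\Delta\ge k-r$.

For (7), apply the first statement with $\varepsilon/2$ in place of $\varepsilon$ and $k=n-\lceil n^\varepsilon/2\rceil$. Here and below we take $\varepsilon$ rational, so that $k$ is computable. ∎

Thus (1) is tight to within $O(n^\varepsilon)$ at every efficiently computable margin.

### 4.4 Heavy-tailed depth: every power law

**Corollary 2.** Assume one-way functions exist. Fix a rational $\alpha\in(0,1)$ and an integer $c\ge1$, and put $\beta=1/\alpha-1$. There is a graded source with the following property. For every large polynomial $T$, with probability $1-o(1)$ over the key as $\ell\to\infty$, uniformly over $1\le D\le\ell^c$,
$$
S_T(X_K^D)=(1+o(1))(\beta n)^\alpha,\qquad
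H_T(X_K^D)-H(X_K^D)=(1+o(1))\frac{(\beta n)^\alpha}{\beta}.
$$
The first formula also holds for $S_T^\Delta$ when $\Delta=o(n^\alpha)$. If in addition $D\to\infty$, the losses per example $L_t=H_T(X_K^t)/t$ satisfy
$$
\sum_{t=1}^D(L_t-L_D)=(1+o(1))\,S_T(X_K^D). \tag{8}
$$

*Proof.* Take $\gamma=\alpha/3$, $\kappa=\ell^{c+1}$, and
$$
k(v)=\min\big\{\kappa,\ \lceil(2^\lambda/v)^{1/\beta}\rceil\big\}.
$$
For an integer $1\le s<\kappa$, we have $k(v)>s$ exactly when $v<2^\lambda s^{-\beta}$. So $F(s)\le s^{-\beta}$ for all integers $s\ge1$, and $F(s)\ge s^{-\beta}-2^{-\lambda}$ for all real $1\le s<\kappa$. Choosing $k_0=\lceil(\lambda D)^\alpha\rceil$ in (2) gives
$$
r=O\big((\lambda D)^\alpha+\lambda^2\big)=o(n^\alpha).
$$

Put $s_*=(\beta mD)^\alpha=(1+o(1))(\beta n)^\alpha$ and $\psi(\theta)=\theta+\theta^{-\beta}/\beta$. Then
$$
s+mD\,s^{-\beta}=s_*\,\psi(s/s_*),
$$
and $\psi$ is strictly convex with its minimum at $1$. Part 1 of Theorem 1 with $s=\lceil s_*\rceil$ gives
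$$
\mathrm{MDL}_T-bD\le s_*\big(\psi(1)+o(1)\big).
$$

Let $P$ be within $o(n^\alpha)$ of optimal, and put $s=|P|+r$. Its loss is at least $bD$, so $s=O(n^\alpha)$, and therefore $1\le s<\kappa$. By part 2, its cost minus $bD$ is at least
$$
s-r+mD\,(s^{-\beta}-2^{-\lambda})-3=s_*\big(\psi(s/s_*)-o(1)\big).
$$
The two bounds force $s/s_*\to1$ and $\mathrm{MDL}_T-bD=s_*(1+1/\beta+o(1))$. This proves the formulas for $S_T$, $S_T^\Delta$ and $H_T$.

Finally, $L_t-b=(1+o(1))\beta^{-1}(\beta\ell)^\alpha t^{\alpha-1}$ uniformly in $t$, and $\sum_{t\le D}t^{\alpha-1}=(1+o(1))D^\alpha/\alpha$. The sum in (8) is therefore $\beta^{-1}(\beta n)^\alpha(1/\alpha-1+o(1))$, which is $(1+o(1))(\beta n)^\alpha$. ∎

One distribution on examples serves all sample sizes in the range and all large polynomial time bounds.

### 4.5 The converse: large epiplexity requires one-way functions

A good model of the key-averaged source is nearly optimal for most individual keys.

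**Lemma 3.** Let $\mu$ be the law of $X_K$ averaged over the key, and let $Q$ be a $T$-time model. For every $\Delta>0$,
$$
\Pr_K\big[S_T^\Delta(X_K)>|Q|\big]\le\frac{|Q|+\mathrm{KL}(\mu\Vert Q)}{\Delta}.
$$

*Proof.* Let $M(x)=\sum_P2^{-|P|}P(x)$, where the sum is over all $T$-time models. Its total mass is at most one. Every model has cost at least $\mathbb E\log(1/M(X_K))$, so Gibbs' inequality gives $\mathbb E_K\mathrm{MDL}_T(X_K)\ge H(\mu)$.

The mean cost of $Q$ is $|Q|+H(\mu)+\mathrm{KL}(\mu\Vert Q)$. Its excess over $\mathrm{MDL}_T(X_K)$ is thus nonnegative with mean at most $|Q|+\mathrm{KL}(\mu\Vert Q)$. If $S_T^\Delta(X_K)>|Q|$, the excess is greater than $\Delta$. Apply Markov's inequality. ∎

**Theorem 2 (Characterization).** The following are equivalent.

(a) One-way functions exist.

(b) For every rational $\varepsilon\in(0,1)$, some efficient source satisfies (7) with probability $1-o(1)$, for every large polynomial $T$ and all side strings.

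(c) There are an efficient source and a function $\Delta(n)=\omega(\log n)$ such that, for every large polynomial $T$ and all side strings, $\Pr_K[S_T^\Delta(X_K)\ge\Delta]\ge1/2$ for all large $n$.

Moreover, suppose some language in $\mathsf E=\mathsf{DTIME}(2^{O(t)})$ requires circuits of size $2^{\Omega(t)}$ at all large input lengths $t$. Then (c) for the empty side string alone implies one-way functions secure against uniform probabilistic polynomial time.

*Proof.* Corollary 1 gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is immediate.

Suppose (a) fails. We use the theorem of Impagliazzo and Luby [11]. For every polynomial-time family $f_n$ on inputs of polynomial length, there are randomized polynomial-size circuits $A_n$ such that, for infinitely many $n$ and uniform $w$, the pairs
$$
(w,f_n(w))\quad\text{and}\quad\big(A_n(f_n(w)),f_n(w)\big)
$$
are within $n^{-4}$ in total variation. If there are no one-way functions even against uniform algorithms, then $A_n$ can be taken uniform.

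Fix any efficient source. Let $w=(K,\rho,i)$, where $i$ ranges over $\{1,\dots,n'\}$ and $n'\in[n,2n)$ is a power of two. Let $x$ be the string generated from $(K,\rho)$. Put $f_n(w)=(i,x_{<i})$ for $i\le n$, and $f_n(w)=i$ otherwise.

Given $(i,x_{<i})$, run $A_n$, generate a string from the key and coins it returns, and output bit $i$ of that string. Let $g(x_{<i})$ be the probability of output $1$, and let $p(x_{<i})=\mu(1\mid x_{<i})$. For infinitely many $n$, data processing gives
$$
\sum_{i=1}^n\mathbb E_\mu\big|g(X_{<i})-p(X_{<i})\big|\le2n^{-3}. \tag{9}
$$

Let $\eta\in(n^{-2}/2,n^{-2}]$ be a power of two. By Hoeffding's inequality and a union bound over prefixes, some fixed list of $O(n/\eta^2)$ coin strings for $A_n$ estimates every value of $g$ to within $\eta$. Put this list and $A_n$ in the side string. Round each estimate to the nearest multiple of $\eta$ in $[\eta,1-\eta]$, and call the result $\hat g$. Then $|\hat g-g|\le2\eta$.

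Let $Q$ have next-bit probabilities $\hat g$. It can be evaluated and sampled exactly in polynomial time, and $|Q|=O(\log n)$. Bounding KL divergence by $\chi^2$ divergence,
$$
\ln2\cdot\mathrm{KL}\big(\mathrm{Ber}(p)\Vert\mathrm{Ber}(\hat g)\big)\le\frac{(p-\hat g)^2}{\hat g(1-\hat g)}\le\frac{2|p-g|+8\eta^2}{\eta/2}.
$$
The chain rule and (9) give $\mathrm{KL}(\mu\Vert Q)\le32/(n\ln2)$.

Take any polynomial $T$ large enough to run $Q$, and any $\Delta=\omega(\log n)$. By Lemma 3, along infinitely many $n$ we have $S_T^\Delta(X_K)\le|Q|<\Delta$ with probability $1-o(1)$. So (c) fails.

For the last statement, suppose $A_n$ is uniform. Under the hypothesis on $\mathsf E$, the acceptance probability of a circuit can be estimated to within $\eta$ deterministically, in time polynomial in its size and $1/\eta$ [18]. The model $Q$ can then compute $\hat g$ without a side string. ∎

### 4.6 Short generators: more time can remove the structure

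The keys used so far are long random strings. Large epiplexity can also come from a very short generator.

**Theorem 3.** Assume one-way functions exist. For every rational $\varepsilon\in(0,1)$ and every large polynomial $T_1$, there are $n$-bit random variables $X_n$ and a time bound $T_2=2^{O(n)}$ such that, for all large $n$,
$$
S_{T_1}^{\,n^\varepsilon/3}(X_n)\ge n-n^\varepsilon,\qquad S_{T_2}(X_n)=O(\log n).
$$
Each $X_n$ is sampled exactly in time $T_2$ by a program of length $O(\log n)$. If some language in $\mathsf E$ requires nondeterministic circuits of size $2^{\Omega(t)}$ at all large input lengths $t$, then $T_2$ can be taken polynomial.

*Proof.* Use the source of (7), and put $s=\lceil n-n^\varepsilon\rceil$. For large $n$ we have $s+r<k$, so the variable $\widetilde X$ of Lemma 2 is $U_n$.

For every string $P$ of length at most $s$, whether or not it is a model, define $\phi_P$ by (4), running the evaluation for $T_1(n)$ steps. Use the value $n$ if no number in $(0,1]$ is returned. Put
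$$
\mathrm{gap}(K,P)=\mathbb E\,\phi_P(U_n)-\mathbb E\,\phi_P(X_K).
$$
The derivation of (6) uses only the circuit size and range of $\phi_P$. So for each $P$, the keys with gap at least $1/2$ have density below $2^{-s-\lambda}$. Hence all but a $2^{1-\lambda}$ fraction of keys have every gap below $1/2$.

Call a key *good* if every gap is below $1$. By (5), for a good key every $T_1$-time model of length at most $s$ has loss greater than $n-3$. The proof of Corollary 1 then gives the lower bound for $X_n=X_K$.

Exhaustive search finds the first good key from $n$ in time $2^{O(n)}$. This gives a model of length $O(\log n)$ with loss exactly $H(X_n)$. No model has smaller loss, so $S_{T_2}(X_n)=O(\log n)$.

Under the additional hypothesis we use hitting sets [19, 20]. Given $n\le N$, one can compute in time $\mathrm{poly}(N)$ a list of $n$-bit strings with the following property: every nondeterministic circuit of size $N$ that accepts at most a quarter of its inputs rejects some string in the list.

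By Hoeffding's inequality and a union bound, fixed lists of $O(n^3)$ headers and $O(n^3)$ strings estimate every $\mathrm{gap}(K,P)$ to within $1/4$. Hard-wire these into a polynomial-size nondeterministic circuit that, on input $K$, guesses $P$ and accepts if the estimated gap is at least $3/4$. It accepts at most a $2^{1-\lambda}$ fraction of keys, and every key it rejects is good.

The hitting set therefore contains a good key. That key is computable in polynomial time from $n$ and its $O(\log n)$-bit position in the list. ∎

## 5 Where the loss-curve estimate breaks

Equation (8) confirms the area heuristic of [1] on our sources, for the curve traced by optimal models. The identity holds on every source if the models are optimal and treat the examples independently.

**Proposition 1 (Area identity).** Fix a class of models for a single example, at least one of which has finite loss. For each $t\ge1$, let $P_t$ minimize length plus $t$ times loss over the class. Write $S_t$ for its length and $L_t$ for its loss. Then for every $D$,
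$$
0\le S_D-S_1-\sum_{t=1}^D(L_t-L_D)\le L_1-L_D .
$$

*Proof.* Let $d_t=L_{t-1}-L_t$. Optimality of $P_{t-1}$ and $P_t$ gives $(t-1)d_t\le S_t-S_{t-1}\le t\,d_t$. Sum over $2\le t\le D$. The lower bounds add up to $\sum_{t=1}^D(L_t-L_D)$. The upper bounds exceed them by the total signed progress $\sum_td_t$, which telescopes to $L_1-L_D$ as in [21, Theorem 1]. ∎

For the curve of an efficient learner the identity can fail in both directions. Appendix A.2 gives the constructions.

**Efficient estimates can miss large epiplexity.** Some i.i.d. data sets with epiplexity about $n/2$ are computationally indistinguishable from uniform bits. No statistic computed efficiently from the data set separates the two cases.

**A large area can accompany small epiplexity.** A learner that predicts each example from the preceding ones is itself a short model of the whole data set. On a lookup table, the area under its curve is $\Theta(n)$, while the learner is nearly optimal and has length $O(\log n)$.

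## 6 Discussion

**The role of the margin.** For a point mass at a random string, the uniform model and the model that stores the string are both within $O(\log n)$ of optimal. Coding overhead decides between them. The converse therefore uses a superlogarithmic margin. The lower bounds tolerate polynomial margins and hold for every universal machine allowed in Section 3.

**Useful structure and learnable structure.** In our sources, a large model is cheap to run and repays its length. Lemma 3 shows that such a model can win by a wide margin only if no short learner recovers the same savings within the time bound.

## 7 Limitations

The sources are cryptographic and do not explain why natural data follow power laws. Their example length grows as a fixed, arbitrarily small power of the data size. The lower bounds concern random variables, as the definition of epiplexity does, and use fresh randomness in the headers. They make no claim about individual strings.

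The exact equivalence in Theorem 2 quantifies over side strings. Without them, our converse needs a derandomization hypothesis and yields only security against uniform algorithms. The polynomial-time form of Theorem 3 also needs an additional hypothesis.

## 8 Conclusion

The assumption previously known to give logarithmic epiplexity already gives $n-n^\varepsilon$, and gives every rational power-law exponent between zero and one on i.i.d. data. With a margin and side information, efficient sources fall into one of two cases. If one-way functions exist, some source has nearly maximal epiplexity. If they do not, every source has logarithmic epiplexity for some efficient observer, for most keys and infinitely many lengths.

## A Additional proof details

### A.1 The hash family

Lemma 1 is the leftover hash lemma with side information [17, 22]. We include a proof for our parameters.

Work in the field with $2^{4\lambda}$ elements, which can be constructed deterministically in polynomial time [23]. Split a string $y$ into field elements $y_0,y_1,\dots$, padding the last with zeros. For a pair $u=(a,a')$ of field elements, let $h_u(y)$ be the first $\lambda$ bits of $a'\sum_jy_ja^j$.

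Consider two distinct strings of the same length, at most $\kappa\le2^\lambda$. Their polynomials agree at a random $a$ with probability at most $\kappa2^{-4\lambda}\le2^{-3\lambda}$. When they disagree, multiplication by $a'$ makes their difference uniform. So the strings collide under $h_u$ with probability at most $2^{-\lambda}+2^{-3\lambda}$.

*Proof of Lemma 1.* Let $\pi_w=\max_y\Pr[V=y\mid W=w]$. Given $W=w$, the collision probability of $(u,h_u(V))$ is at most $2^{-8\lambda}(\pi_w+2^{-\lambda}+2^{-3\lambda})$. By Cauchy–Schwarz, its distance from uniform is at most $\frac12\sqrt{2^\lambda\pi_w+2^{-2\lambda}}$. Furthermore,
$$
\mathbb E\,\pi_W=\sum_w\max_y\Pr[V=y,W=w]\le R\max_y\Pr[V=y]\le2^{-3\lambda}.
$$
Jensen's inequality bounds the average distance by $\frac12\sqrt{2\cdot2^{-2\lambda}}\le2^{-\lambda}$. ∎

### A.2 Boundary constructions

**Proposition 2 (Undetectable epiplexity).** Assume one-way functions exist. Some graded source has $S_T(X_K^D)=(1/2+o(1))n$ with probability $1-o(1)$ for every large polynomial $T$, although its data set under a random key is computationally indistinguishable from $U_n$. In contrast, $S_T(U_n)=O(\log n)$.

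*Proof.* Take $D=\ell$, $\gamma=1/2$, $\kappa=n$, and constant depth $k=\lfloor n/2\rfloor$. Then $r$ and $bD$ are $o(n)$. By Theorem 1, $\mathrm{MDL}_T\le k+o(n)$, and models shorter than $k-r$ have loss at least $n-3$. This gives the value of $S_T$.

Apply Lemma 2 with $s=0$ and $B$ the set of all keys. Every example is deep, so $\widetilde X=U_n$. Finally, every model has loss at least $n$ on $U_n$, while $\mathrm{MDL}_T(U_n)\le n+O(\log n)$. ∎

**Proposition 3 (Lookup table).** Let $D$ be a power of two, and let the key consist of $D$ strings $K_1,\dots,K_D$ of $D$ bits each. An example is $(i,K_i)$ for a uniform index $i$, and the data set has $D$ examples. Some efficient learner has an expected loss curve of area $(1-2/e+o(1))n$. Yet for every large polynomial $T$ and every $\Delta=\omega(\log n)$, the data set has $S_T^\Delta=O(\log n)$ with probability $1-o(1)$.

*Proof.* The learner predicts the index uniformly. It predicts $K_i$ exactly if it has already seen index $i$, and uniformly otherwise. After $t$ examples its expected loss is $\widehat L_t=\log D+D(1-1/D)^t$. Since $n=(1+o(1))D^2$,
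$$
\sum_{t=1}^D(\widehat L_t-\widehat L_D)=(1-2/e+o(1))\,n .
$$
The product of its successive predictions is exactly the key-averaged law $\mu$. So $\mu$ is a polynomial-time model of length $O(\log n)$, and Lemma 3 applies with $Q=\mu$. ∎
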